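\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{parts}{\begin{enumerate}[font=\upshape,label=(\alph*)]}{\end{enumerate}}

\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Av}{Av}
\newcommand{\R}{\mathbf R}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\gs}{g^\star}
\newcommand{\sst}{s_\star}
\newcommand{\xin}{x_{\rm init}}
\newcommand{\Kb}{\overline K}
\newcommand{\Err}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fedsplit}{\texttt{FedSplit}}
\newcommand{\lazy}{\texttt{LazySplit}}
\newcommand{\solver}{\mathtt{prox\_update}}

\begin{document}

\begin{center}
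{\bf\Large \lazy: Federated splitting with the tuned rate and the\\[2pt]
minimax error floor, without curvature constants}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The \fedsplit{} method minimizes a sum of smooth, strongly convex losses held
by separate clients. When local proximal steps have accuracy $b$, its error
contracts by $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round, down to a floor
of $(\sqrt\kappa+1)b$. This requires a stepsize computed from the smoothness
and strong convexity constants, and its authors asked whether that knowledge
can be avoided. We show that it can, and that the floor can be lowered at the
same time. Our method is given only the tolerance $b$. It contracts by exactly
the same factor $\rho$, with a delay of $O(\sqrt\kappa\log^2\kappa)$ rounds
that does not depend on the target accuracy. Its limiting error is at most
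$\frac{\kappa+1}{2\sqrt\kappa}b$, less than half the earlier floor, and we prove
that no algorithm has a smaller worst-case floor. For clients of different
scales, the floor improves by an unbounded factor; with exact local steps, so
does the exponential rate of convergence.
\end{abstract}

\section{Introduction}

In federated optimization, a server and $m$ clients cooperate to solve
\begin{equation}\label{eq:problem}
\text{minimize}\quad F(x):=\sum_{j=1}^m f_j(x),\qquad x\in\R^d,
\end{equation}
where only client $j$ has access to $f_j$, and the main cost is the number of
communication rounds. We assume that $f_j$ is $\ell_j$-strongly convex and
$L_j$-smooth, and we set $\ell=\min_j\ell_j>0$, $L=\max_jL_j$ and
$\kappa=L/\ell$. Each client has a local solver whose errors are arbitrary
subject to
\begin{equation}\label{eq:solver}
\|\solver_j(s,y)-\prox_{sf_j}(y)\|\le b
\end{equation}
whenever it is called with a stepsize $s>0$ and a point $y$. Here
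$\prox_{sf}(y)$ is the minimizer of $f(x)+\|x-y\|^2/(2s)$.

Pathak and Wainwright~\cite{PW} applied Peaceman--Rachford
splitting~\cite{PR} to this problem and called the result \fedsplit. Their main
theorem \cite[Theorem 1]{PW} states that, with the stepsize
$\sst=1/\sqrt{\ell L}$, the distance to the minimizer $\xs$ after $t$ rounds is
at most
\begin{equation}\label{eq:PW}
\rho^tR+(\sqrt\kappa+1)\,b,\qquad\text{where}\quad
\rho=1-\frac{2}{\sqrt\kappa+1}.
\end{equation}
The quantity $R$, given in~\eqref{eq:R} below, measures the initial distance
to the fixed point. The stepsize $\sst$ depends on global constants that are
rarely available. In their discussion of the theorem, Pathak and Wainwright
leave open whether some procedure for choosing the stepsize can preserve the
bound without them.

Our first contribution is such a procedure, which also improves the second
term of~\eqref{eq:PW}. Theorem~\ref{thm:main} shows that, with no information
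about the $\ell_j$ or $L_j$, the error is eventually at most
$\max\{\rho^{t-t_0}R,\,(\Kb+\eps\sqrt\kappa)b\}$ for every $\eps>0$. Here
$t_0=O_\eps(\sqrt\kappa\log^2\kappa)$, and
\begin{equation}\label{eq:Kbar}
\Kb:=\Bigg(\frac{\sum_jA_j}{\sum_jB_j}\Bigg)^{1/2},\qquad
A_j:=\frac{\ell_j+L_j}{2},\qquad B_j:=\frac{2\ell_jL_j}{\ell_j+L_j}.
\end{equation}
Since $\Kb^2\le\max_jA_j/B_j$, we always have
\[
\Kb\le K:=\frac{\kappa+1}{2\sqrt\kappa}\le\frac{\sqrt\kappa+1}{2}.
\]
Adaptation therefore costs an additive number of rounds, and no factor in
front of $\log(1/\text{accuracy})$. Our second contribution
(Proposition~\ref{prop:lower}) is that $Kb$ is the exact minimax floor for the
class of problems described by $(\ell,L)$. Our third
(Theorem~\ref{thm:clients}) is that, with exact solvers, letting each client
adapt its own stepsize replaces $\kappa$ by $\max_jL_j/\ell_j$ in the
contraction factor.

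Two qualifications apply to the comparison with~\eqref{eq:PW}. We
need~\eqref{eq:solver} at every stepsize that we use, whereas \fedsplit{} needs
it only at $\sst$. In addition, our main algorithm is told the tolerance $b$ to
which the solvers are run. Corollary~\ref{cor:unknown} removes this input, at
the price of a longer delay.

Section~\ref{sec:existing} examines constant stepsizes and reviews adaptive
ones. Section~\ref{sec:method} presents the algorithm and its guarantees,
Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:discussion} lists open questions.

\subsection{Notation}

\paragraph{Block vectors:}
We give $(\R^d)^m$ the inner product $\ip uv=\frac1m\sum_ju_j^\T v_j$, and
identify $x\in\R^d$ with $(x,\dots,x)$, which has the same norm. The block
average $u\mapsto\bar u=\frac1m\sum_ju_j$ is an orthogonal projection, so that
$u\mapsto2\bar u-u$ is an isometry. We put $\gs=(\nabla f_j(\xs))_j$, whose
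block average is zero. For a starting point $\xin\in\R^d$, let
\begin{equation}\label{eq:R}
\Err(x,g):=\big(\|x-\xs\|^2+\sst^2\|g-\gs\|^2\big)^{1/2},\qquad
R:=\Err(\xin,0).
\end{equation}
In the notation of~\cite{PW}, $R=\|z^{(1)}-z^\star\|/\sqrt m$.

\paragraph{Regularity conditions:}
If $f$ is $\ell$-strongly convex and $L$-smooth, then
\cite[Theorem 2.1.12]{Nes}
\begin{equation}\label{eq:coercive}
\ell L\|x-x'\|^2+\|\nabla f(x)-\nabla f(x')\|^2\le
(\ell+L)(x-x')^\T\big(\nabla f(x)-\nabla f(x')\big).
\end{equation}
We call a pair $(x,g)$ of block vectors \emph{exact} if $g_j=\nabla f_j(x_j)$
for all $j$. By~\eqref{eq:coercive}, any two exact pairs satisfy
\begin{equation}\label{eq:sector}
\|x-x'\|^2+\sst^2\|g-g'\|^2\le2K\sst\ip{x-x'}{g-g'}.
\end{equation}
In particular the inner product is nonnegative, a fact that we refer to as
monotonicity.

\paragraph{Constants:}
The symbol $C$ denotes a universal constant and $C_\eps$ a constant depending
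only on $\eps$; both may change between occurrences. We assume $\kappa\ge2$.
For $1<\kappa<2$ the same proofs apply with constants depending on $\kappa$.
We note that $\log(1/\rho)=\artanh(1/K)$ lies between $1/\sqrt\kappa$ and
$C/\sqrt\kappa$. Finally, $a_+=\max\{a,0\}$.

\section{Existing stepsize rules and their limitations}\label{sec:existing}

\subsection{Constant stepsizes}

No constant stepsize can keep the first term of~\eqref{eq:PW} while improving
the second.

\begin{proposition}\label{prop:constant}
Fix $s>0$, and consider losses that are $\ell$-strongly convex and $L$-smooth.
\begin{parts}
\item If $s\ne\sst$, then on some instance the error of exact \fedsplit{} with
stepsize $s$ contracts by exactly
$\max\{\frac{1-s\ell}{1+s\ell},\frac{sL-1}{sL+1}\}>\rho$ per round.
\item Any algorithm that accesses the losses only through solver calls with
stepsizes at most $s$ has expected error at least $(1+\frac1{s\ell})b$ on some
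instance. For $s=\sst$, this equals $(\sqrt\kappa+1)b$.
\end{parts}
\end{proposition}

\noindent The proof is in Section~\ref{sec:lowerproofs}. Part (a) is a known
tightness property of splitting methods~\cite{GB}. Better factors can be
obtained by changing the metric~\cite{GB} or by moving quadratic terms between
the functions~\cite{BR}, but both devices use the curvature constants.

\subsection{Adaptive methods}

Well-known adaptive rules for Douglas--Rachford splitting and ADMM include
residual balancing~\cite{HYW}, spectral stepsizes computed from
secants~\cite{XFG}, and the rule of Lorenz and Tran-Dinh~\cite{LT}. Their
convergence theory rests on safeguards that limit the total change in the
stepsize. Relocated fixed-point iterations~\cite{ABDT,AST} give convergence,
and linear convergence under an error bound, for suitable stepsize sequences.
Recent work treats the choice of the penalty as an online learning
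problem~\cite{Online}. To our knowledge, none of these rules has been shown to
attain the factor $\rho$.

Parameter-free accelerated gradient methods~\cite{LOZ,JTZ} can be run with one
gradient of $F$ per round, and their complexity has the optimal order
$\sqrt\kappa\log(1/\text{accuracy})$. However, even with known constants, a
black-box gradient method cannot contract the distance faster than
$1-1/\sqrt\kappa$ per step in the worst case~\cite{DT}. Since
$\rho\approx1-2/\sqrt\kappa$, such methods need about twice as many rounds or
more. The leading constant given by $\rho$ agrees, for large $\kappa$, with the
lower bound of Arjevani and Shamir \cite[Theorem 1]{AS}, which allows unlimited
local computation under a span assumption.

Several federated methods avoid an error floor by requiring local errors to
shrink as the iterates converge~\cite{FedDR,DPY}, which is a stronger
assumption than~\eqref{eq:solver}. For inexact \emph{gradient} oracles, the
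problem of combining acceleration with the smallest floor is discussed
in~\cite{GDH}. We are not aware of an earlier determination of the smallest
floor under~\eqref{eq:solver}.

\section{An adaptive splitting framework and convergence guarantees}
\label{sec:method}

\subsection{A secant view}

As in~\cite{LT,ABDT}, we describe the iteration in a form that remains
meaningful when the stepsize changes. The \emph{state} is a pair $(x,g)$ of
block vectors, and a \emph{round with stepsize $s$} computes
\begin{equation}\label{eq:round}
z=x-sg,\qquad y=2\bar z-z,\qquad x_j^+=\solver_j(s,y_j),\qquad
g^+=(y-x^+)/s.
\end{equation}
For constant $s$, the vectors $z$ are the \fedsplit{} iterates. The server
broadcasts $\bar z$ and $s$, and collects $\bar x^+$, which determines
$\bar g^+$. Every other quantity used below requires only a few averaged
scalars per round. If $e$ is the block vector of solver errors, then
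$\|e\|\le b$, and
\begin{equation}\label{eq:exactpair}
(x^\circ,g^\circ):=(x^+-e,\;g^++e/s)\quad\text{is exact, with}\quad
x^\circ+sg^\circ=y.
\end{equation}

Define the residual $r_s(x,g):=(x-\bar x)+s\bar g$, whose two terms are
orthogonal, and put
\begin{equation}\label{eq:secant}
\xi=x^+-x,\qquad\gamma=s(g^+-g),\qquad N^2=\|\xi\|^2+\|\gamma\|^2,\qquad
\theta=2\ip\xi\gamma/N^2.
\end{equation}
From~\eqref{eq:round} we get $\xi+\gamma=-2r_s(x,g)$, and the isometry
$u\mapsto2\bar u-u$ maps $\xi-\gamma$ to $-2r_s(x^+,g^+)$. Whatever the solver
errors, therefore,
\begin{equation}\label{eq:identity}
2\|r_s(x,g)\|=N\sqrt{1+\theta},\qquad 2\|r_s(x^+,g^+)\|=N\sqrt{1-\theta}.
\end{equation}
A round thus contracts the residual by $\rho$ or better precisely when
$\theta\ge1/K$. Moreover, each secant $(\xi,\gamma)$ constrains the unknown
pair $(\sst,K)$ through~\eqref{eq:sector}. This suggests using the stepsize of
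the best-conditioned problem that is consistent with all past secants. The
difficulty is that changing $s$ can increase $\|r_s\|$, so that frequent
changes may undo the contraction.

\subsection{Adaptive splitting procedures for federated optimization}
\label{sec:procedure}

\paragraph{Calibration:}
Any one client $j$ can find, without communication, a stepsize
\begin{equation}\label{eq:calib}
s_0\in\big[1/(2L_j),\,2/\ell_j\big].
\end{equation}
It fixes a unit vector $a$, and calls its solver with stepsize $1$ at $0$ and
at $2^ka$, for $k=0,1,\dots$. Let $p$ be the second output minus the first,
and let $q=2^ka-p$. The client stops when $\|p\|$ and $\|q\|$ both exceed $6b$,
and sets $s_0=\|p\|/\|q\|$. The error-free versions of $p$ and $q$ are within
$2b$ of them, and they form a secant of $\nabla f_j$. The ratio of their norms
thus lies in $[1/L_j,1/\ell_j]$, and their sum is $2^ka$. Hence the loop stops,
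and~\eqref{eq:calib} holds. Two gradient evaluations would serve equally well.

\paragraph{The lazy rule:}
The rule receives \emph{test functions} $\phi_t(s)=\alpha_t/s+\beta_ts$ with
$\alpha_t,\beta_t\ge0$, and weights $\pi_t\in[0,1]$, for $t=1,2,\dots$. Let
$\phi_0(s)=\frac14(s_0/s+s/s_0)$ and $\tau_t=\pi_1+\dots+\pi_t$, and define
\begin{equation}\label{eq:rule}
\Phi_t=\max_{0\le k\le t}\phi_k,\qquad c_t=\frac1{\min_{s>0}\Phi_t(s)},\qquad
\eta_t=\frac{1}{2+\tau_tc_t/18},\qquad H_t=\frac{1}{c_t\sqrt{1-\eta_t^2}}.
\end{equation}
Starting from $s_1=s_0$, the rule takes $s_{t+1}$ to be the point nearest to
$s_t$ in the compact interval $J_t=\{s:\Phi_t(s)\le H_t\}$. The number $c_t$ is
an optimistic estimate of $1/K$, and $\eta_t$ is a slack that discourages
small reversals of the stepsize.

Given the quantities~\eqref{eq:secant} for round $t$, we use the test function
\begin{equation}\label{eq:test}
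\phi_t(s)=\frac{\big(\|\xi_t\|/N_t-\sigma_t\big)_+^2\,s_t/s
+\big(\|\gamma_t\|/N_t-\sigma_t\big)_+^2\,s/s_t}{\theta_t+3\sigma_t},
\qquad \sigma_t=\Big(3+\frac{s_t}{s_{t-1}}\Big)\frac b{N_t}.
\end{equation}
The margin $\sigma_t$ accounts for solver errors. We set $\sigma_t=\infty$ if
$N_t=0$.

\medskip
\noindent\hrulefill\par\nopagebreak
\noindent{\bfseries\textsf{Algorithm 1}} [\lazy]\par\nopagebreak
{\small
\noindent{\bf Given} $\xin$, the local solvers, and their tolerance $b$.\\
{\bf Initialize} by calibrating $s_0$. Apply a round with stepsize $s_0$ to
$(\xin,0)$, call the result $(x^{(0)},g^{(0)})$, and set
$\hat x=\bar x^{(0)}$.

\smallskip\noindent{\bf Phase I.} For $t=1,2,\dots$:
\begin{enumerate}[nosep]
\item Apply a round with stepsize $s_t$ to obtain $(x^{(t)},g^{(t)})$. Record
$w_t=\|\xi_t+\gamma_t\|$.
\item If $\sigma_1+\dots+\sigma_t>1/6$, set $T=t$ and save the state
$(x^{(k-1)},g^{(k-1)})$, where $k\in\{1,\dots,T\}$ minimizes $w_k$. Go to
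Phase II, or halt if $b=0$.
\item Otherwise set $\hat x=\bar x^{(t)}$, and obtain $s_{t+1}$ from the lazy
rule, using~\eqref{eq:test} and $\pi_t=1$.
\end{enumerate}

\smallskip\noindent{\bf Phase II.} For $i=1,2,\dots$, perform the following
\emph{sweep} with $n=2^i$:
\begin{enumerate}[nosep]
\item Restore the saved state. For $s=s_0/n,\,2s_0/n,\,4s_0/n,\dots,ns_0$ in
turn, run a \emph{block} of $n$ rounds with stepsize $s$, continuing from the
previous block.
\item The \emph{drift} $D$ of a block is the distance between the values of
$x-sg$ before and after it. Accept the block if $D\le nb/(100i)$.
\item If some block is accepted, take the one with the largest stepsize, and
set $\hat x$ to the mean of $\bar x^+$ over its $n$ rounds.
\end{enumerate}}
\noindent\hrulefill
\medskip

We write $\hat x^{(t)}$ for the value of $\hat x$ after $t$ rounds, counting
both phases but not the initialization.

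Several ingredients have precedents. Lazy projection onto an interval or a
sublevel set is used in online optimization with switching
costs~\cite{LWAT,CGW}. Tracking the models consistent with the data is used in
robust adaptive control~\cite{HLDY}. Geometric sequences of stepsizes go back
to alternating direction methods~\cite{PR}, and our acceptance test is a
discrepancy principle in the sense of Morozov~\cite{Mor}. What yields the exact
factor $\rho$ is the choice of $\eta_t$: it ensures that reversals of the
stepsize are paid for by earlier rounds that contracted faster than required.

\subsection{Convergence results}

\subsubsection{A common stepsize and inexact solvers}

\begin{theorem}\label{thm:main}
Suppose that the solvers satisfy~\eqref{eq:solver}. For every $\eps\in(0,1]$
there is a constant $C_\eps$ such that, with
$t_0=C_\eps\sqrt\kappa\log^2\kappa$, Algorithm 1 satisfies
\begin{equation}\label{eq:main}
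\|\hat x^{(t)}-\xs\|\le\max\Big\{\rho^{\,t-t_0}R,\;
\big(\Kb+\eps\sqrt\kappa\big)b\Big\}\qquad\text{for all }t\ge t_0.
\end{equation}
In particular, $\limsup_{t\to\infty}\|\hat x^{(t)}-\xs\|\le\Kb b$. If $b=0$,
then $\|\hat x^{(t)}-\xs\|\le\kappa^C\rho^tR$ for all $t\ge1$.
\end{theorem}

\noindent We prove this in Section~\ref{sec:mainproof}. The algorithm does not
depend on $\eps$, and $t_0$ does not depend on $m$, $d$, $b$ or $R$. Already
for $\eps=1/2$, the floor in~\eqref{eq:main} is below that in~\eqref{eq:PW}.

\paragraph{Optimality of the floor:}
The constant $\Kb$ is exact for a family of profiles that includes the case
$(\ell_j,L_j)\equiv(\ell,L)$ for every $m\ge2$. In that case, $\Kb=K$.

\begin{proposition}\label{prop:lower}
Let $d\ge3$. Suppose that $L_j/\ell_j$ is the same for all $j$, and that
$\max_jL_j\le\frac12\sum_jL_j$. Consider any randomized algorithm that accesses
the losses only through the solvers. It may know all the constants, use any
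stepsizes, and make any number of calls. Then there are quadratic losses with
the given constants, and solvers satisfying~\eqref{eq:solver}, for which its
expected error is at least $\Kb b$.
\end{proposition}

\noindent The proof is in Section~\ref{sec:lowerproofs}.

\paragraph{Unknown tolerance:}
When $b$ is unknown, fix a budget of $t$ rounds and let $n=\lceil\sqrt t\rceil$.
Run Phase I with the margins $\sigma_k=1/(12k^2)$. End it at the first round
$k=T$ at which one of the following occurs: $k=t-2n$; $N_k=0$;
$\theta_k+3\sigma_k\le0$; or the rule proposes $s_{k+1}\notin[s_0/t,ts_0]$.
Save a state as before. From it, run two consecutive blocks of $n$ rounds with
stepsize $\sqrt n\,s_0$, and return the mean $\hat x$ of the second block.

\begin{corollary}\label{cor:unknown}
Given any $s_0$ satisfying~\eqref{eq:calib} and any $t\ge\kappa^C$, this
variant satisfies
\[
\|\hat x-\xs\|\le\big(\Kb+19\kappa t^{-1/8}\big)\big(b+\rho^{\,t-2n}R\big).
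\]
\end{corollary}

\subsubsection{Client-specific stepsizes}\label{sec:clients}

Now let $b=0$, and let each client calibrate and maintain its own stepsize
$s_j$. In~\eqref{eq:round}, client $j$ uses $s_j$, and $\bar z$ is replaced by
the mean of the $z_j$ with weights proportional to $1/s_j$. Client $j$ forms
$N_{j,t}$, $\theta_{j,t}$ and $\phi_{j,t}$ from its own secant, as
in~\eqref{eq:secant} and~\eqref{eq:test} with margin zero. If $N_{j,t}=0$, it
takes $\phi_{j,t}=0$. It then applies its own copy of the lazy rule, with weight
\[
\pi_{j,t}=\frac{N_{j,t}^2/s_{j,t}}{\sum_iN_{i,t}^2/s_{i,t}}.
\]
The server can run these $m$ scalar computations itself, so no extra round is
needed. The method halts if all the $N_{j,t}$ vanish.

\begin{theorem}\label{thm:clients}
Let $\kappa_0=\max\{2,\max_jL_j/\ell_j\}$ and
$\rho_0=1-2/(\sqrt{\kappa_0}+1)$. The method just described satisfies
\[
\|\bar x^{(t)}-\xs\|\le\kappa^C\kappa_0^{Cm}\,\rho_0^{\,t}\,R
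\qquad\text{for all }t\ge1.
\]
\end{theorem}

\noindent See Section~\ref{sec:clientproof} for the proof. As an example,
suppose that $L_j=\kappa_0\ell_j$ for every client, but that the $\ell_j$ vary
by a factor $S$, as happens when local sample sizes differ. Then
$\kappa=S\kappa_0$, so that both the floor in~\eqref{eq:PW} and the number of
rounds per digit of accuracy grow like $\sqrt S$. Neither $\Kb$ nor $\rho_0$
depends on $S$.

\section{Proofs}\label{sec:proofs}

We first analyze the lazy rule, which is a purely scalar matter. We then prove
the convergence guarantees, and finally the two lower bounds.

\subsection{Analysis of the lazy rule}

\begin{lemma}\label{lem:lazy}
Let $K\ge1$, and suppose that some $s>0$ satisfies $\phi_k(s)\le K$ for all
$0\le k\le t$. Put $v_k=|\log(s_{k+1}/s_k)|$ and
$G_t=\sum_{k=1}^t\pi_k(c_k-1/K)$. Then $2\ge c_1\ge\dots\ge c_t\ge1/K$, and:
\begin{parts}
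\item $|\log(s_k/s_0)|\le\log(5K)$ for all $k\le t+1$.
\item $1/\phi_k(s_k)\ge c_k-c_k\eta_k^2-2v_k$ for $1\le k\le t$.
\item $\sum_{k=1}^t(\pi_kc_k\eta_k^2+3v_k)\le C\log(2K)+G_t/2$.
\end{parts}
\end{lemma}

\begin{proof}
The functions $\Phi_k$ increase with $k$, and $1/2\le\min\Phi_k\le K$. This
gives the ordering of the $c_k$. Since $\eta_k\le1/2$, we have
$\phi_0(s_{k+1})\le H_k\le2K/\sqrt3$, which implies (a). Next,
$\phi_k(s_k)\le e^{v_k}\phi_k(s_{k+1})\le e^{v_k}H_k$. Hence
$1/\phi_k(s_k)\ge c_k(1-v_k-\eta_k^2)$, which implies (b).

For (c), the definition of $\eta_k$ gives $c_k\eta_k^2\le\psi(\tau_k)$, where
$\psi(\tau)=\min\{1/2,\;9/(4\tau),\;324K/\tau^2\}$. As $\psi$ is
nonincreasing,
$\sum_k\pi_kc_k\eta_k^2\le\int_0^\infty\psi\le C\log(2K)$. It remains to show
that
\begin{equation}\label{eq:movement}
\sum_{k=1}^tv_k\le4\log(5K)+G_t/6.
\end{equation}
Group the nonzero moves $s_k\to s_{k+1}$, for $k\le t$, into maximal runs in
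the same direction. By (a), the first run contributes at most $\log(5K)$. Let
$k<k'$ be the indices of the last moves of two consecutive runs. The second of
these runs contributes $\Delta=|\log(s_{k'+1}/s_{k+1})|$. By the symmetry
$s\mapsto1/s$, we may assume that move $k$ is upward. Then $s_{k+1}$ is the
left endpoint of $J_k$, and $s_{k'+1}=s_{k+1}e^{-\Delta}$.

Since $\Phi_k>H_k$ to the left of $s_{k+1}$, some $i\le k$ has
$\phi_i(s_{k+1})=H_k$ and $\phi_i'(s_{k+1})\le0$. Thus, for some
$\nu\in[0,1]$,
\[
\phi_i(s_{k+1}e^{-u})=H_k(\cosh u+\nu\sinh u)\qquad\text{for all }u\in\R.
\]
The infimum of this function is $H_k\sqrt{1-\nu^2}$, and it is at most
$\min\Phi_k=H_k\sqrt{1-\eta_k^2}$. Therefore $\nu\ge\eta_k$. Since
$\phi_i(s_{k'+1})\le H_{k'}$, we obtain
\begin{equation}\label{eq:reversal}
\max\{e^{\eta_k\Delta},\,e^\Delta/2\}\le\cosh\Delta+\eta_k\sinh\Delta\le
H_{k'}/H_k,
\end{equation}
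where the bound on $e^{\eta_k\Delta}$ follows from convexity of the
exponential.

Let $\omega=\log(c_k/c_{k'})\ge0$. Since $\tau_{k'}\ge\tau_k$, we have
$\eta_{k'}\le e^\omega\eta_k$. On $(0,1/2]$, the derivative of
$-\frac12\log(1-\eta^2)$ with respect to $\log\eta$ lies in $[0,1/3]$.
Consequently $\log(H_{k'}/H_k)\le4\omega/3$. If $\omega\ge1$,
then~\eqref{eq:reversal} gives $\Delta\le4\omega/3+\log2\le3\omega$. If
$\omega<1$, it gives $\Delta\le\frac43\omega(2+\tau_kc_k/18)$, and in this case
$c_k\omega\le2(c_k-c_{k'})$. In both cases,
\[
\Delta\le3\omega+\tau_k(c_k-c_{k'})/6.
\]
Now sum over consecutive pairs of runs. The terms $\omega$ add up to at most
$\log(2K)$. The terms $\tau_k(c_k-c_{k'})$ add up to at most
\[
\sum_{k=1}^{t-1}\tau_k(c_k-c_{k+1})=\sum_{k=1}^t\pi_k(c_k-c_t)\le G_t.
\]
This proves~\eqref{eq:movement}.
\end{proof}

\subsection{Proofs of guarantees for \lazy}\label{sec:mainproof}

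By~\eqref{eq:calib}, the ratio $s_0/\sst$ lies in
$[1/(2\sqrt\kappa),2\sqrt\kappa]$, and so $\phi_0(\sst)\le K$. We will also
need to convert residuals into distances.

\begin{lemma}\label{lem:errorbound}
Every exact pair satisfies $\Err(x,g)\le2K\|r_{\sst}(x,g)\|$. If a state
$(x,g)$ is produced by a round with stepsize $s'$, and
$s,s'\in[\sst/M,M\sst]$, then $\Err(x,g)\le4KM(\|r_s(x,g)\|+b)$.
\end{lemma}

\begin{proof}
For an exact pair, \eqref{eq:sector} and the Cauchy--Schwarz inequality give
\[
\Err^2\le2K\sst\ip{x-\xs}{g-\gs}
=2K\big[\ip{x-\bar x}{\sst(g-\gs)}+\ip{x-\xs}{\sst\bar g}\big]
\le2K\|r_{\sst}\|\,\Err.
\]
In general, passing to the exact pair~\eqref{eq:exactpair} changes $r_{\sst}$
by at most $Mb$ and $\Err$ by at most $2Mb$. Moreover,
$\|r_{\sst}\|\le M\|r_s\|$.
\end{proof}

\subsubsection{Analysis of Phase I}

Recall that $w_t=2\|r_{s_t}(x^{(t-1)},g^{(t-1)})\|$. We set $G_0=0$, and
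$T=\infty$ if Phase I never ends.

\begin{lemma}\label{lem:phase1}
For $1\le t<T$, the function~\eqref{eq:test} is well defined,
$\phi_t(\sst)\le K$, and $w_t\ge12b$. Moreover:
\begin{parts}
\item $w_1\le4\sqrt\kappa R+2b$, and
$w_{t+1}\le\kappa^Ce^{-G_t/2}\rho^tw_1$ for $0\le t<T$.
\item If $b>0$, then $T$ is finite and
$\min_{t\le T}w_t\le\kappa^C(1+G_{T-1})\,b$.
\end{parts}
\end{lemma}

\begin{proof}
Fix $1\le t<T$, so that $\sigma_t\le1/6$. Let $\xi^\circ,\gamma^\circ$ be
defined as $\xi_t,\gamma_t$ are, but from the exact
pairs~\eqref{eq:exactpair} of rounds $t-1$ and $t$. Then
\[
\|\xi_t-\xi^\circ\|+\|\gamma_t-\gamma^\circ\|\le
2b+(1+s_t/s_{t-1})b\le\sigma_tN_t.
\]
It follows that $2\ip{\xi^\circ}{\gamma^\circ}\le(\theta_t+3\sigma_t)N_t^2$.
Put $p=(\|\xi_t\|/N_t-\sigma_t)_+$ and $q=(\|\gamma_t\|/N_t-\sigma_t)_+$. Then
$pN_t\le\|\xi^\circ\|$, $qN_t\le\|\gamma^\circ\|$, and
$p^2+q^2\ge1-2\sqrt2\,\sigma_t\ge1-3\sigma_t$. By~\eqref{eq:sector},
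\[
0<p^2s_t/\sst+q^2\sst/s_t\le2K\ip{\xi^\circ}{\gamma^\circ}/N_t^2
\le K(\theta_t+3\sigma_t).
\]
Hence $\theta_t>-3\sigma_t\ge-1/2$ and $\phi_t(\sst)\le K$, so that
Lemma~\ref{lem:lazy} applies. By~\eqref{eq:identity}, we also have
$w_t\ge N_t/\sqrt2\ge12b$.

Since $\theta_t+3\sigma_t=(p^2+q^2)/\phi_t(s_t)$ and $c_t\le2$,
Lemma~\ref{lem:lazy}(b) gives
\begin{equation}\label{eq:theta}
\theta_t\ge c_t-c_t\eta_t^2-2v_t-9\sigma_t.
\end{equation}
Replacing $s_t$ by $s_{t+1}$ multiplies the norm of the residual by at most
$e^{v_t}$. Thus~\eqref{eq:identity} yields
$w_{t+1}\le\exp(v_t-\artanh\theta_t)\,w_t$, where $\artanh1=\infty$. The
function $\artanh$ is convex on $[0,1)$, with derivative
$\chi=(1-K^{-2})^{-1}\in[1,9]$ at $1/K$. Its derivative on $[-1/2,0]$ is at
most $4/3$. Therefore
\[
\artanh\theta_t\ge\artanh\big((\theta_t)_+\big)-4\sigma_t
\ge\log(1/\rho)+\chi(\theta_t-1/K)-4\sigma_t.
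\]
Combining this with~\eqref{eq:theta}, and setting
$\zeta_t=c_t\eta_t^2+3v_t+13\sigma_t$, we obtain
\begin{equation}\label{eq:recursion}
w_{t+1}\le\rho\,\exp\{-\chi(c_t-1/K-\zeta_t)\}\,w_t.
\end{equation}
By Lemma~\ref{lem:lazy}(c) and the stopping rule,
$\sum_{k\le t}\zeta_k\le C\log(2K)+G_t/2$. Multiplying the
inequalities~\eqref{eq:recursion} gives the second claim of (a).

For the first claim, the exact pair of the initial round satisfies
$x^\circ+s_0g^\circ=\xin$. By monotonicity,
\[
\|r_{s_0}(x^\circ,g^\circ)\|^2\le\|x^\circ-\xs\|^2+s_0^2\|g^\circ-\gs\|^2
\le\|\xin-\xs-s_0\gs\|^2\le4\kappa R^2.
\]
The solver errors change this residual by $e-2\bar e$, whose norm is at most
$b$.

Now let $b>0$. Part (a) and the bound $w_t\ge12b$ show that $T$ is finite. Let
$w=\min_{t\le T}w_t$; we may assume that $w>0$. By~\eqref{eq:recursion}, we have
$1/w_{t+1}\ge(1+1/K-9\zeta_t)/w_t$ for $t<T$. Summing over $t$ gives
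\[
\frac1K\sum_{t<T}\frac1{w_t}\le\frac1w\Big(1+9\sum_{t<T}\zeta_t\Big),
\qquad\text{and hence}\qquad
\sum_{t\le T}\frac1{w_t}\le\frac{\kappa^C(1+G_{T-1})}{w}.
\]
On the other hand, Lemma~\ref{lem:lazy}(a) and the bound $w_t\le\sqrt2N_t$
give $\sigma_t\le\kappa^Cb/w_t$ for $t\le T$. Since
$\sum_{t\le T}\sigma_t>1/6$, part (b) follows.
\end{proof}

\subsubsection{Analysis of Phase II}

For a round with stepsize $s$ applied to $(x,g)$, let $z^\star=\xs-s\gs$, and
define
\[
\Omega:=\frac{\|z-z^\star\|}{s}=\Big\|\frac{x-\xs}s-(g-\gs)\Big\|
=\Big\|\frac{x^\circ-\xs}s+(g^\circ-\gs)\Big\|.
\]
The last equality holds because $u\mapsto2\bar u-u$ maps $z-z^\star$ to
$y-\xs-s\gs$. Let $\Omega'$ be the same quantity for a following round with
stepsize $s'\ge s$. By~\eqref{eq:exactpair} and monotonicity,
\begin{equation}\label{eq:Omega1}
\Omega'\le\Big\|\frac{x^\circ-\xs}{s'}-(g^\circ-\gs)\Big\|+\frac{2b}s
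\le\Omega+\frac{2b}s.
\end{equation}
If $s'=s\ge\sst$, we may apply~\eqref{eq:coercive} with $\ell$ replaced by
$1/(s^2L)\le\ell$. This shows that the norm in~\eqref{eq:Omega1} is at most
$\frac{sL-1}{sL+1}\Omega$. Since $\frac{2b}s\le\frac{2}{sL+1}\cdot2Lb$, we get
\begin{equation}\label{eq:Omega2}
(\Omega'-2Lb)_+\le\Big(1-\frac2{sL+1}\Big)(\Omega-2Lb)_+
\qquad\text{if }s'=s\ge\sst.
\end{equation}

\begin{lemma}\label{lem:block}
Let $\delta\in(0,1]$. Suppose that a block of $n$ rounds has stepsize
$s\ge\sst/\delta$, drift $D\le\delta nb$, and $\Omega\le7Lb$ in its first
round. Then the mean of $\bar x^+$ over the block lies within
$(\Kb+5\sqrt{\delta\kappa})\,b$ of $\xs$.
\end{lemma}

\begin{proof}
For a given round and client $j$, write $u=x_j^+-\xs$ and
$h=g_j^\circ-g_j^\star$. Define
\begin{equation}\label{eq:lambda}
\lambda_j=\frac12\Big(\frac1{\ell_j}-\frac1{L_j}\Big),\qquad\text{so that}\quad
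\lambda_j^2=\frac1{B_j^2}-\frac1{A_jB_j}.
\end{equation}
Inequality~\eqref{eq:coercive} for $f_j$ says that
$\|u-e_j-h/B_j\|\le\lambda_j\|h\|$. Hence
$\|u-h/B_j\|\le\lambda_j\|h\|+b$. Squaring, and then maximizing over $\|h\|$,
gives
\begin{equation}\label{eq:pointwise}
\|u\|^2-\frac{2u^\T h}{B_j}\le b^2+2\lambda_jb\|h\|-\frac{\|h\|^2}{A_jB_j}
\le\frac{A_j}{B_j}\,b^2.
\end{equation}

Let $\Av$ denote the average over the rounds of the block and over the
clients, and let $U^2=\Av\|u\|^2$. Let $z_0,\dots,z_n$ be the successive values
of the block vector $x-sg$. In round $k$ of the block,
\[
\|z_{k-1}-z^\star\|^2-\|z_k-z^\star\|^2=4s\ip{x^+-\xs}{g^+-\gs}.
\]
The left sides add up to at most $2\|z_0-z^\star\|D\le14sLbD$. Since
$g^+=g^\circ-e/s$, it follows that
\[
2\Av[u^\T h]\le7LbD/n+2bU/s\le7\delta Lb^2+2\delta\sqrt{\ell L}\,bU.
\]
Let $\bar A$ and $\bar B$ be the means of the $A_j$ and $B_j$, all of which lie
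in $[\ell,L]$. Multiplying~\eqref{eq:pointwise} by $B_j$ and averaging, we find
that
\[
\ell U^2\le\Av\big[B_j\|u\|^2\big]\le
\bar Ab^2+7\delta Lb^2+2\delta\sqrt{\ell L}\,bU.
\]
The outer terms give $U^2\le8\kappa b^2+2\sqrt\kappa\,bU$, so that
$U\le4\sqrt\kappa\,b$. Substituting this back yields
$\Av[B_j\|u\|^2]\le(\bar A+15\delta L)b^2$.

Let $X$ be the time average of the block vectors $x^+$, so that $\bar X$ is the
point of interest. In round $k$ we have
$x^+=\bar z_{k-1}+(z_k-z_{k-1})/2$. Hence
$\|X-\bar X\|\le D/(2n)\le\delta b/2$. We now apply the triangle inequality and
Jensen's inequality in the norm $(\frac1m\sum_jB_j\|\cdot\|^2)^{1/2}$, and
obtain
\[
\bar B^{1/2}\|\bar X-\xs\|\le(\bar A+15\delta L)^{1/2}b+\sqrt L\,\delta b/2.
\]
Dividing by $\bar B^{1/2}\ge\sqrt\ell$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:sweep}
Suppose that the saved state has $\Err\le Yb$, where $Y\ge1$.
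\begin{parts}
\item Every block mean in the sweep with parameter $n$ lies within
$23\kappa n^3Yb$ of $\xs$.
\item If $n\ge C_\eps\sqrt\kappa\log(\kappa Y)$, then this sweep sets $\hat x$
to a point within $(\Kb+\eps\sqrt\kappa)b$ of $\xs$.
\end{parts}
\end{lemma}

\begin{proof}
In the first round of the sweep, $\Omega\le(n/s_0+1/\sst)Yb\le3LnYb$. The
increments $2b/s$ in~\eqref{eq:Omega1} add up to at most $8Ln^2b$. Thus
$\Omega\le11Ln^2Yb$ throughout the sweep. By monotonicity
$\|x^+-\xs\|\le s\Omega+b$, and $s\le2n/\ell$. This proves (a).

For (b), let $\delta=\eps^2/25$. We choose $C_\eps$ so large that the
hypothesis on $n=2^i$ implies
\[
11n^2Y\exp\Big(-\frac{2(n-1)}{3\sqrt\kappa}\Big)\le1,\qquad
\frac{n}{100i}\ge\frac{30\sqrt\kappa}\delta,\qquad\frac1{100i}\le\delta.
\]
Since $n\ge2\sqrt\kappa/\delta$, the sweep contains a block with stepsize in
$[\sst,2\sst)$, and a later block with stepsize
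$s''\in[\sst/\delta,2\sst/\delta)$. By~\eqref{eq:Omega2}, we have
$\Omega\le3Lb$ in the last round of the former block. From then on,
$(\Omega-2Lb)_+$ does not increase within a block. By~\eqref{eq:Omega1}, the
changes of stepsize add a total of at most $4b/\sst\le4Lb$ to it. Hence
$\Omega\le7Lb$ in all later rounds.

The block with stepsize $s''$ therefore has drift
\[
D\le\|z_0-z^\star\|+\|z_n-z^\star\|\le14s''Lb+2b\le30\sqrt\kappa\,b/\delta,
\]
and it is accepted. The selected block thus has stepsize at least
$\sst/\delta$ and drift at most $\delta nb$, and Lemma~\ref{lem:block} applies
to it.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:lazy}(a), we may use Lemma~\ref{lem:errorbound} with
$M=10K\sqrt\kappa$ throughout Phase I. If $T>1$, then $w_1\ge12b$, and so
Lemma~\ref{lem:phase1}(a) gives $w_1\le5\sqrt\kappa R$. For $1\le t<T$, we have
$b\le w_t$, and hence
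\[
\|\hat x^{(t)}-\xs\|\le\kappa^C(w_{t+1}+b)\le\kappa^C\rho^tR.
\]
This implies~\eqref{eq:main} for such $t$. If $b=0$ and $T$ is finite, then
$N_T=0$. In that case $w_T=0$, and the final output is $\xs$. This settles the
case $b=0$.

Now let $b>0$, and put $G=G_{T-1}$ and $\Lambda=\log\kappa+\log(1+G)$. By
Lemmas~\ref{lem:errorbound} and~\ref{lem:phase1}(b), the saved state has
$\Err\le Yb$ with $Y=\kappa^C(1+G)$. The first sweep covered by
Lemma~\ref{lem:sweep}(b) has parameter $n_1\le C_\eps\sqrt\kappa\Lambda$. It
ends at round $T+T'$, where
\[
T'\le2n_1(2\log_2n_1+1)\le C_\eps\sqrt\kappa\,\Lambda^2.
\]
That lemma also covers all later sweeps, so~\eqref{eq:main} holds for
$t\ge T+T'$. If $T=1$, then $G=0$ and $T+T'\le t_0$, and we are done.

It remains to treat $T>1$ and $T\le t<T+T'$. We have $b\le w_{T-1}$,
$G_{T-2}\ge G-2$ and $\rho\ge1/6$. Lemma~\ref{lem:phase1}(a) therefore gives
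\[
w_T+b\le\kappa^Ce^{-G/2}\rho^TR.
\]
The output at time $t$ is either $\bar x^{(T-1)}$ or a block mean from a sweep
with $n\le n_1$. By Lemmas~\ref{lem:errorbound} and~\ref{lem:sweep}(a), and
since $\log(1/\rho)\le C/\sqrt\kappa$, its error is at most
\[
\kappa^Cn_1^3(1+G)\,e^{-G/2}\rho^{\,t-T'}R
\le\exp\big(C_\eps\Lambda^2-G/2\big)\,\rho^tR.
\]
Finally, $\Lambda^2\le2\log^2\kappa+2\log^2(1+G)$, and the function
$2C_\eps\log^2(1+G)-G/2$ is bounded above on $G\ge0$. The error is thus at most
$\exp(C_\eps\log^2\kappa)\rho^tR$. Since $\log(1/\rho)\ge1/\sqrt\kappa$, this
is at most $\rho^{\,t-t_0}R$. \qed

\subsubsection{Proof of Corollary~\ref{cor:unknown}}

Fix any $b'>b+\rho^{t-2n}R$. Call round $k$ \emph{sound} if $N_k>0$ and
$(3+s_k/s_{k-1})b\le\sigma_kN_k$. The proofs of Lemma~\ref{lem:phase1}(a) and
of the claims preceding it use only two facts: that the rounds concerned are
sound, and that their margins add up to at most $1/6$. The second fact holds
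for $\sigma_k=1/(12k^2)$.

If some round $k\le T$ is not sound, take the first one. By
Lemma~\ref{lem:lazy}(a), it has $w_k\le\sqrt2N_k\le\kappa^Ct^2b$. If all rounds
up to $T$ are sound, then $\theta_T+3\sigma_T>0$, and $s_{T+1}$ is within a
factor $5K\le t$ of $s_0$. In this case $T=t-2n$, and
$w_T\le\kappa^C\rho^T(R+b)$. Either way, Lemma~\ref{lem:errorbound} with
$M=2t\sqrt\kappa$ shows that the saved state has $\Err\le t^{C'}b'$, for a
universal constant $C'$.

We now regard $b'$ as the tolerance. The stepsize $s=\sqrt n\,s_0$ satisfies
$s\ge\sqrt n\,\sst/(2\sqrt\kappa)\ge\sst$ and $sL\le2\kappa\sqrt n$. Initially
$\Omega\le2Lt^{C'}b'$. By~\eqref{eq:Omega2}, the first block multiplies
$(\Omega-2Lb')_+$ by at most $\exp(-\sqrt n/(2\kappa))$. If $t\ge\kappa^C$ with
$C$ large enough, it follows that $\Omega\le3Lb'$ throughout the second block.
That block has drift at most $6sLb'+2b'\le14\kappa\sqrt n\,b'$.
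Lemma~\ref{lem:block} with $\delta=14\kappa/\sqrt n\le1$ now bounds the error
by $(\Kb+19\kappa t^{-1/8})b'$. Letting $b'$ decrease to $b+\rho^{t-2n}R$ gives
the claim. \qed

\subsubsection{Proof of Theorem~\ref{thm:clients}}\label{sec:clientproof}

For a vector of stepsizes, the weighted mean is the orthogonal projection onto
the constant block vectors for the inner product $\sum_ju_j^\T v_j/s_j$. The
derivation of~\eqref{eq:identity} applies in this inner product. The squared
norm of the residual becomes
\[
W^2=\min_{u\in\R^d}\sum_j\frac{\|x_j-u\|^2}{s_j}
+\frac{\|\sum_jg_j\|^2}{\sum_j1/s_j},
\]
and $\theta$ becomes $\theta_t=\sum_j\pi_{j,t}\theta_{j,t}\ge0$, where clients
of weight zero are omitted. Let $W_t$ be the value of $W$ at the state
$(x^{(t-1)},g^{(t-1)})$ and the stepsizes of round $t$. The displayed formula
shows that updating the stepsizes multiplies $W$ by at most
$\exp(\sum_jv_{j,t})$.

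Let $K_0=(\kappa_0+1)/(2\sqrt{\kappa_0})$. By~\eqref{eq:coercive}
and~\eqref{eq:calib}, all the test functions of client $j$ are at most $K_0$ at
the point $1/\sqrt{\ell_jL_j}$. Hence Lemma~\ref{lem:lazy} applies to each
client, with $K_0$ in place of $K$. We have
$\theta_{j,t}=1/\phi_{j,t}(s_{j,t})$ whenever $\pi_{j,t}>0$, and
$\sum_j\pi_{j,t}=1$. The argument that led to~\eqref{eq:recursion} now gives,
with $\chi_0=(1-K_0^{-2})^{-1}\in[1,9]$,
\[
W_{t+1}\le\rho_0\exp\Big\{-\chi_0\sum_j\Big[\pi_{j,t}\big(c_{j,t}-1/K_0\big)
-\pi_{j,t}c_{j,t}\eta_{j,t}^2-3v_{j,t}\Big]\Big\}W_t.
\]
By Lemma~\ref{lem:lazy}(c), the sum of each client's bracket over rounds
$1,\dots,t$ is at least $-C\log(2K_0)$. Thus
$W_{t+1}\le\kappa_0^{Cm}\rho_0^tW_1$.

By Lemma~\ref{lem:lazy}(a), all stepsizes are within a factor $\kappa^C$ of
$\sst$. Hence $W$ is within a factor $\kappa^C$ of
$\sqrt{m/\sst}\,\|r_{\sst}\|$. In the initial round, monotonicity gives
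\[
\|x_j^{(0)}-\xs\|^2+s_{j,0}^2\|g_j^{(0)}-g_j^\star\|^2
\le\|\xin-\xs-s_{j,0}g_j^\star\|^2,
\]
so that $\|r_{\sst}(x^{(0)},g^{(0)})\|\le\kappa^CR$. The first claim of
Lemma~\ref{lem:errorbound} completes the proof. If the method halts, then $W=0$
and the current point is $\xs$. \qed

\subsection{Proofs of the lower bounds}\label{sec:lowerproofs}

We use the following observation. Suppose that two instances have minimizers
$v$ and $-v$, and that the same solvers satisfy~\eqref{eq:solver} for both.
Then the output of an algorithm has the same distribution in the two cases. By
the triangle inequality, its expected error is at least $\|v\|$ in one of them.

\subsubsection{Proof of Proposition~\ref{prop:constant}}

For (a), take $f_j(x)=\mu\|x\|^2/2$ for all $j$, with $\mu=\ell$ if $s<\sst$
and $\mu=L$ if $s>\sst$. Each round multiplies the iterate by
$(1-s\mu)/(1+s\mu)$. For (b), take $f_j^\pm(x)=\ell\|x\mp v\|^2/2$ with
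$\|v\|=(1+\frac1{s\ell})b$. For $s'\le s$, both proximal points
$(y\pm s'\ell v)/(1+s'\ell)$ lie within $b$ of $y/(1+s'\ell)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}

We may assume that $b>0$. The idea is to force equality
in~\eqref{eq:pointwise}. Fix $v$ with $\|v\|=\Kb b$, and note that
$A_j/B_j=\Kb^2$ for every $j$. The numbers
$\lambda_jA_jB_jb=(L_j-\ell_j)b/2$ are proportional to $L_j$, so none exceeds
half of their sum. They are therefore the side lengths of a closed, possibly
degenerate, planar polygon. Since $d\ge3$, there are vectors $h_j$ orthogonal
to $v$ with $\|h_j\|=\lambda_jA_jB_jb$ and $\sum_jh_j=0$.
Using~\eqref{eq:lambda}, we find that
\[
\|v-h_j/B_j\|^2=\frac{A_j}{B_j}b^2+\frac{\|h_j\|^2}{B_j^2}
=(\lambda_j\|h_j\|+b)^2.
\]
Let $a_j$ be the unit vector in the direction of $v-h_j/B_j$, and let $O_j$ be
a symmetric orthogonal matrix with $O_jh_j=\|h_j\|a_j$. The matrix
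$\Sigma_j=(I/B_j+\lambda_jO_j)^{-1}$ has its eigenvalues in $\{\ell_j,L_j\}$,
and $\Sigma_j(v-ba_j)=h_j$. Define
\[
f_j^\pm(x)=\tfrac12(x\mp ba_j)^\T\Sigma_j(x\mp ba_j).
\]
Since $\sum_jh_j=0$, the two instances have minimizers $\pm v$. Their proximal
points are $(I+s\Sigma_j)^{-1}(y\pm sb\Sigma_ja_j)$. For every $s$ and $y$,
both lie within $b$ of $(I+s\Sigma_j)^{-1}y$, which we take as the common
solver. \qed

\section{Discussion}\label{sec:discussion}

We have shown that the contraction factor of optimally tuned \fedsplit{} can be
attained without knowing any curvature constant, and that varying the stepsize
also brings the error floor down to its minimax value.

Our results are theoretical: we have not tested the method numerically or
optimized its constants. In particular, the constant $C_\eps$ from our proof is
exponential in $\eps^{-2}$, because a single algorithm serves all $\eps$. If
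$\eps$ is fixed in advance, replacing $1/(100i)$ by $\eps^2/25$ in the
acceptance test makes it polynomial in $1/\eps$, by the same proof.

Several questions remain. We do not know the smallest possible delay $t_0$, or
whether a delay independent of $t$ is possible when $b$ is also unknown. It
would be useful to remove the dependence on $m$ from
Theorem~\ref{thm:clients}, and to extend that theorem to inexact solvers.
Finally, the exact floor remains open for profiles $(\ell_j,L_j)$ outside the
scope of Proposition~\ref{prop:lower}.

\end{document}
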